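# Predictable Systems and Their Components: A Quadratic Memory Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of features can be predicted jointly, or each feature can be predicted from its own past. Predictable Feature Analysis (PFA) considers both models and adopts the first because it is easier to optimize. We ask how much of the predictability of a system survives in its components, if the components may be chosen freely. We determine the worst case in terms of the system's prediction order $p$, its error $\varepsilon$, the number $k$ of iterated predictions, and the memory $q$ granted to a component. The answer does not depend on the dimension. For $p\ge2$, the best component has error $\exp(-\Theta(\min\{q/p^2,\,k/p^2,\,\log(1/\varepsilon)/p\}))$, up to constant factors. So memory of order $p^2$ is necessary and sufficient, even for losslessly predictable systems. A complete set of uncorrelated components does much worse: in the lossless case its mean error is $\Theta(\min\{1,p/\sqrt q\})$. A procedure that only solves symmetric eigenvalue problems attains both upper bounds.

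## 1 Introduction

An agent that has found a predictable group of features would like to take it apart. A feature that predicts itself can be interpreted, stored or discarded without regard to the others. For $n$ features, it also pays to replace $n^2$ coefficients per time lag by $n$.

Richthofer and Wiskott [1] set up PFA with two auto-regressive models. In the *diagonal* model, each feature sees only its own past. In the *full* model, it sees the past of all extracted features. They proceed with the full model because it is invariant under orthogonal transformations, and they treat the diagonal model heuristically in an appendix, as does the sequel [2]. They also name the distinction between systems and single components as a difference between PFA and Forecastable Component Analysis [3]. This suggests a question that these works do not raise: **must a predictable system contain a predictable component?**

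We show that it must, at the price of squaring the memory. Suppose that $p\ge 2$ past values predict a system over the next $k+1$ steps, with error $\varepsilon$ per component. Let each component use $q$ of its own past values, and put $N=\min\{k,q\}$. Then the worst-case errors are

$$
\exp\Big(-\Theta\Big(\min\Big\{\frac{N}{p^2},\frac{\log(1/\varepsilon)}{p}\Big\}\Big)\Big)
\qquad\text{and}\qquad
\Theta\Big(\min\Big\{1,\frac{p}{\sqrt N}+\frac{p}{\log(1/\varepsilon)}\Big\}\Big).
$$

The first expression applies, up to constant factors, to the best single component. The second applies to the best diagonal model. Iterated prediction, which [1] introduces against overfitting, thereby gets a second role: about $p^2$ accurate steps are needed before the error of a system guarantees anything about its components.

The closest earlier results known to us are the final equations of Zellner and Palm [5]. They show that each component of an $n$-dimensional auto-regression of order $p$ is an ARMA process of orders at most $(np,(n-1)p)$. For lossless systems this gives memory $np$. We replace it by $O(p^2)$ at any fixed accuracy and show that this is optimal. Lower orders or decoupled subsystems are known under structural assumptions [6, 8], and the given coordinates of a large first-order system can acquire long memory [7]. The canonical components of Box and Tiao [4] are predicted from the past of the whole signal.

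Our proofs build on two classical ideas. Rosenblatt [9] showed that a spectral gap makes the prediction error decay exponentially, and the rate is governed by logarithmic capacity [10]. Kashin [11] showed that a random subspace can consist entirely of well-spread vectors.

## 2 Extracting predictable single components

We first fix the setting and then prove the upper bounds. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

### 2.1 Recall PFA

Let $\mathbf z(t)\in\mathbb R^n$, $t\in\mathbb Z$, be a weakly stationary signal, and write $\langle\cdot\rangle$ for expectation. A finite training phase with cyclic averaging is a special case. The signal is *sphered* if $\langle\mathbf z\rangle=0$ and $\langle\mathbf z\mathbf z^T\rangle=\mathbf I$. Its history is
$$\zeta(t)=(\mathbf z(t-1),\dots,\mathbf z(t-p))\in\mathbb R^{pn}.$$
The full model predicts $\mathbf z(t)$ by $\mathbf W\zeta(t)$. Iterating it gives linear predictions of $\mathbf z(t+i)$ from $\zeta(t)$. One may think of $\mathbf z$ as the output of PFA, with the model refitted to it.

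**Definition 1 (Predictable system).** A sphered signal is a *$(p,k,\varepsilon)$-system* if for every integer $0\le i\le k$ there is a matrix $\mathbf W_i$ with
$$\big\langle\|\mathbf z(t+i)-\mathbf W_i\zeta(t)\|^2\big\rangle\le\varepsilon n .$$

We allow $1\le k\le\infty$ and $0\le\varepsilon<1$. A lossless prediction can be iterated forever, so we always take $k=\infty$ if $\varepsilon=0$.

A *component* is a signal $y=\mathbf a^T\mathbf z$ with a unit vector $\mathbf a\in\mathbb R^n$. Its error with memory $q\ge1$ is
$$e_q(y)=\min_{b_1,\dots,b_q}\Big\langle\Big(y(t)-\sum_{j=1}^q b_j\,y(t-j)\Big)^2\Big\rangle\in[0,1].$$

### 2.2 Modeling the comparison

**Definition 2 (Worst-case errors).** With suprema over all $(p,k,\varepsilon)$-systems of all dimensions $n$, let
$$
S(p,q,k,\varepsilon)=\sup_{\mathbf z}\min_{\|\mathbf a\|=1}e_q(\mathbf a^T\mathbf z),\qquad
D(p,q,k,\varepsilon)=\sup_{\mathbf z}\min_{\mathbf A\in \mathrm O(n)}\frac1n\sum_{i=1}^n e_q(\mathbf a_i^T\mathbf z),
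$$
where the $\mathbf a_i$ are the columns of $\mathbf A$. We abbreviate $N=\min\{k,q\}$ and $\Lambda=\log(1/\varepsilon)$.

For $p=1$, little is lost. Take the polar decomposition $\langle\mathbf z(t)\mathbf z(t-1)^T\rangle=\mathbf O\mathbf H$, with $\mathbf O$ orthogonal and $0\le\mathbf H\le\mathbf I$. Then
$$\langle\|\mathbf z(t)-\mathbf O\mathbf z(t-1)\|^2\rangle=2\operatorname{Tr}(\mathbf I-\mathbf H)\le2\operatorname{Tr}(\mathbf I-\mathbf H^2)\le2\varepsilon n .$$
Hence $\mathbf z(t)-(\mathbf O+\mathbf O^T)\mathbf z(t-1)+\mathbf z(t-2)$ has mean square at most $8\varepsilon n$. Diagonalizing $\mathbf O+\mathbf O^T$ gives $S\le D\le8\varepsilon$ for $q\ge2$. From now on, $p\ge2$.

We work on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Both $|I|$ and integrals without a differential refer to normalized Lebesgue measure. Let $\mathbf F$ be the matrix spectral measure of $\mathbf z$, and let $\mu_{\mathbf a}=\mathbf a^T\mathbf F\mathbf a$. A *band* is a Borel set $I=-I$. For a band, $\mathbf F(I)$ is real symmetric and $0\le\mathbf F(I)\le\mathbf I$.

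For a measure or density $\mu$, put
$$e_q(\mu)=\min\Big\{\int|b(e^{i\theta})|^2\,d\mu\;:\;\deg b\le q,\ b(0)=1\Big\}.$$
For symmetric $\mu$, dropping the imaginary parts of the coefficients of $b$ does not increase the integral. Thus $e_q(\mathbf a^T\mathbf z)=e_q(\mu_{\mathbf a})$.

The functional $e_q$ is monotone and homogeneous in $\mu$. Since $\int\log|b|\ge0$, Jensen's inequality gives, for a density $f$,
$$\log e_q(f)\ge\int\log f.\tag{1}$$
Reflecting a zero of $b$ out of the unit disc, while keeping $b(0)=1$, decreases $|b|$ on the circle. So we may assume that the coefficients of $b$ have absolute sum at most $2^q$. Consequently
$$|e_q(\mu)-e_q(\mu')|\le4^q\max_{|j|\le q}|\hat\mu(j)-\hat\mu'(j)|.\tag{2}$$

### 2.3 Finding spectral gaps

The history has only $pn$ entries, so the signal cannot have full rank in more than about $p$ separated bands. Some component therefore almost avoids a band. We prove this within an arbitrary subspace, which allows repeated extraction.

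**Theorem 1.** *Let $\mathbf z$ be an $n$-dimensional $(p,k,\varepsilon)$-system. Let $R\subset\mathbb R^n$ be a subspace of dimension $s\ge1$, and put $P=pn/s$. Then some unit vector $\mathbf a\in R$ satisfies*
$$e_q(\mathbf a^T\mathbf z)\le C\exp\big(-c\min\{N/P^2,\ \Lambda/P\}\big).$$

The proof needs two lemmas. Let $d_\beta(I)$ be the number of eigenvalues of $\mathbf F(I)$ that exceed $\beta$. Let $T_M$ be the Chebyshev polynomial of degree $M$.

**Lemma 1.** *Let $I_1,\dots,I_m$ be bands at mutual angular distance at least $4\delta$, where $0<\delta\le1$. Let $M$ be an integer with $0\le 2M\le k$, and put $\lambda=(8\pi/\delta)e^{-M\delta/2}$. If $8m\lambda\le\beta\le1$, then every $(p,k,\varepsilon)$-system satisfies*
$$\sum_{j=1}^m d_\beta(I_j)\le pn+\frac{8(2M+1)\varepsilon n}{\beta}.$$

*Proof of Lemma 1.* The function $T_M\big(\cos(\theta/2)/\cos(\delta/2)\big)^2$ is an even trigonometric polynomial of degree $M$. It is at most $1$ for $\delta\le|\theta|\le\pi$. For $|\theta|\le\delta/2$ it is at least $\frac14e^{M\delta/2}$, because
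$$\frac{\cos(\delta/4)}{\cos(\delta/2)}\ge e^{3\delta^2/32}\ge\cosh(\delta/4).$$
After normalization to integral $1$, it therefore has mass at most $\lambda$ outside $(-\delta,\delta)$.

Let $\varphi_j$ be the convolution of this kernel with the indicator of the open $\delta$-neighborhood of $I_j$. The $\varphi_j$ are even, nonnegative trigonometric polynomials of degree at most $M$, and
$$\sum_j\varphi_j\le1,\qquad\varphi_j\ge\tfrac12\ \text{ on }I_j,\qquad\varphi_i\varphi_j\le\lambda\ \text{ for }i\ne j.$$

Put $\mathbf y_j=\sum_{|i|\le M}\hat\varphi_j(i)\,\mathbf z(t+M+i)$, so that $\langle\mathbf y_i\mathbf y_j^T\rangle=\int\varphi_i\varphi_j\,d\mathbf F$. Let $V_j$ be spanned by the eigenvectors counted in $d_\beta(I_j)$. On the external orthogonal sum $\bigoplus_jV_j$, define $\Phi(\mathbf v)=\sum_j\mathbf v_j^T\mathbf y_j$. The measure $\mathbf v_i^T\mathbf F\mathbf v_j$ has total variation at most $\|\mathbf v_i\|\|\mathbf v_j\|$. Hence
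$$\langle\Phi(\mathbf v)^2\rangle\ge(\beta/4-m\lambda)\|\mathbf v\|^2\ge(\beta/8)\|\mathbf v\|^2.$$

Let $\Pi$ project random variables onto the orthogonal complement of the entries of $\zeta(t)$. Then $\Pi\Phi=\Phi$ on a subspace of codimension at most $pn$. For the Hilbert–Schmidt norm, this gives
$$\|\Pi\Phi\|_{\mathrm{HS}}^2\ge\frac\beta8\Big(\sum_jd_\beta(I_j)-pn\Big).$$
On the other hand, Definition 1, the triangle inequality and Cauchy–Schwarz give
$$\|\Pi\Phi\|_{\mathrm{HS}}^2\le\sum_j\langle\|\Pi\mathbf y_j\|^2\rangle\le\varepsilon n\sum_j\Big(\sum_i|\hat\varphi_j(i)|\Big)^2\le(2M+1)\varepsilon n\sum_j\int\varphi_j^2 .$$
The last sum is at most $1$. ∎

**Lemma 2.** *For an arc $I$ with $|I|=g\le\frac12$ and an integer $\ell\ge1$, there is a polynomial $b$ of degree $\ell$ with $b(0)=1$ such that $|b|^2\le4e^{\pi\ell g}$ on $I$ and $|b|^2\le4e^{-\ell g^2}$ on $\mathbb T\setminus I$.*

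*Proof of Lemma 2.* This is the classical Chebyshev construction. Rotate $I$ to be centered at $0$, put $x=\pi g/2$, and take
$$b(u)=2(\cos x)^\ell\,u^{\ell/2}\,T_\ell\Big(\frac{u^{1/2}+u^{-1/2}}{2\cos x}\Big).$$
The parity and leading coefficient of $T_\ell$ make this a polynomial with $b(0)=1$. Outside $I$, the argument of $T_\ell$ lies in $[-1,1]$, so $|b|\le2(\cos x)^\ell$. On $I$,
$$|b|\le2(\cos x)^\ell\,T_\ell(1/\cos x)\le2(1+\sin x)^\ell.$$
Now use $\cos x\le e^{-x^2/2}$ and $1+\sin x\le e^x$. ∎

*Proof of Theorem 1.* Put $m=\lfloor2P\rfloor+1\le3P$ and $M=\lfloor\min\{N/2,\,m\Lambda\}\rfloor$. It suffices to find a unit vector $\mathbf a\in R$ with
$$e_q(\mathbf a^T\mathbf z)\le2052\,e^{-M/(384m^2)}.\tag{3}$$
This is trivial for $M<24m^2$, so assume $M\ge24m^2$. Take
$$I_j=\pm\Big[\frac{(j-1)\pi}m,\frac{(j-\frac12)\pi}m\Big]\quad(1\le j\le m),\qquad\delta=\frac{\pi}{8m},\qquad\beta=512m^2e^{-M/(6m)}.$$
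Then $8m\lambda\le\beta$. Since $\varepsilon\le e^{-M/m}$, we also have $8(2M+1)\varepsilon\le\beta$.

If $\beta\le1$, Lemma 1 gives $\sum_jd_\beta(I_j)\le2pn$. Hence $d_\beta(I_j)\le2pn/m<s$ for some $j$, and some unit vector $\mathbf a\in R$ has $\mu_{\mathbf a}(I_j)\le\beta$. If $\beta>1$, every unit vector has this property.

The band $I_j$ contains an arc of measure $1/(4m)$. Apply Lemma 2 to this arc with $\ell=\lfloor M/12\rfloor$, so that $M/24\le\ell\le q$. We obtain
$$\int|b|^2d\mu_{\mathbf a}\le4e^{-M/(384m^2)}+2048\,m^2e^{-M/(12m)}.$$
Finally, $m^2e^{-M/(24m)}\le m^2e^{-m}\le1$, which proves (3). ∎

The $m$ filters in this proof depend only on the parameters and not on the signal. For a fixed filter, the best $\mathbf a\in R$ is an eigenvector of the covariance of the filtered signal, compressed to $R$. Trying these filters and $b=1$ therefore attains the bound. They can also serve as starting points for the alternating scheme in [1, Appendix A.2]. That scheme never increases the error, so it inherits the guarantee.

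## 3 A criterion for unpredictable components

For the lower bounds we need a property that rules out good prediction and that all components of a signal can share.

**Definition 3 (Flatness criterion).** A density $f\ge0$ on $\mathbb T$ is *$\gamma$-flat* if $\int f=1$ and $\int\sqrt f\ge\sqrt{1-\gamma}$.

Such a density can vanish on a set of measure $\gamma$, but on no larger set.

**Theorem 2.** *Let $f$ be $\gamma$-flat with $0<\gamma\le\frac34$, and let $0<\sigma\le1$. The following hold for every $q$.*

*(a) $\log e_q(f)\ge-C\big(\gamma^2q+\gamma\log(1/\gamma)\big)$.*

*(b) $\log e_q(f+\sigma)\ge-C\gamma\big(1+\log(1/\sigma)\big)$.*

*(c) If $f$ is a trigonometric polynomial of degree less than $\ell$, then $\log e_q(f)\ge-C\big(\gamma^2\ell+\gamma\log(1/\gamma)\big)$.*

*(d) For $\gamma<g<1$ there is $c'>0$, depending only on $\gamma$ and $g$, with $e_q(f)\ge c'\cos(\pi g/2)^{2q}$ and $e_q(f+\sigma)\ge c'\sigma^g$.*

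*Proof.* Fix $0<\tau<\frac19$ and let $G=\{f<\tau\}$. By Cauchy–Schwarz, $\sqrt{1-\gamma}\le\sqrt{1-|G|}+\sqrt\tau\,|G|$. Squaring gives
$$|G|\le\frac{\gamma}{1-3\sqrt\tau}.\tag{4}$$
Outside $G$, the inequality $\log y\ge(y-1)-(y-1)^2/y$ yields
$$\log f\ge2(\sqrt f-1)-2\tau^{-1/2}(\sqrt f-1)^2.$$
The right side is negative on $G$. Moreover $\int(\sqrt f-1)\ge-\gamma$ and $\int(\sqrt f-1)^2\le2\gamma$. Thus
$$\int_{\mathbb T\setminus G}\log f\ge-6\gamma/\sqrt\tau.\tag{5}$$
With (1), this implies
$$\log e_q(f+\sigma)\ge|G|\log\sigma-6\gamma/\sqrt\tau.\tag{6}$$

Next, let $b$ be optimal for $f$, and write $w=|b|^2$ and $E=\int fw=e_q(f)>0$. Choose $\kappa>0$ and $g$ with $|G|+\kappa\le g<1$. By Markov's inequality, the closed set $K=\{w\le E/(\tau\kappa)\}$ has $|K|\ge1-g$. We regard it as a subset of the unit circle.

Beurling's estimate states that a closed subset of the unit circle of length $l$ has logarithmic capacity at least $\sin(l/4)$ [16, Lemma 2]. So $\operatorname{cap}K\ge\cos(\pi g/2)$. Let $\omega_K$ be the equilibrium measure of $K$. The Bernstein–Walsh inequality [15, Section 5.5] states that
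$$\log^+\frac{\tau\kappa\,|b(u)|^2}{E}\le2q\Big(\int\log|u-v|\,d\omega_K(v)-\log\operatorname{cap}K\Big).$$
For $|v|=1$, the mean of $\log|u-v|$ over the unit circle vanishes. Averaging over $u$ therefore gives
$$\int_G\log w\le|G|\log\frac E{\tau\kappa}-2q\log\cos(\pi g/2).$$
By $\log x\le x-1$ we also have $\int_{\mathbb T\setminus G}\log(fw/E)\le|G|$. Combining these two estimates with (5) and $\int\log w\ge0$, we get
$$\log E\ge2q\log\cos(\pi g/2)-|G|\log\frac{e}{\tau\kappa}-\frac{6\gamma}{\sqrt\tau}.\tag{7}$$

Taking $\tau$ and $\kappa$ small in (4), (6) and (7) proves (d). The choice $\sqrt\tau=1/48$, $\kappa=\gamma/10$ and $g=7\gamma/6\le7/8$ proves (a) and (b).

For (c), keep $\sqrt\tau=1/48$. By the Fejér–Riesz theorem, $f=|\phi|^2$ for a polynomial $\phi$ of degree less than $\ell$ without zeros in the open disc. By Cauchy–Schwarz, $f\le\ell$. So $v=\log(\ell/f)$ is nonnegative, and its Poisson integral is $\log(\ell/|\phi|^2)$.

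For $|x|\le1$ and $0\le\rho\le1$ we have $|1-\rho x|\ge\frac{1+\rho}2|1-x|$. Applying this to each factor of $\phi$, as in [17], gives
$$\log|\phi(\rho e^{i\theta})|^2\ge\log f(\theta)-2\ell(1-\rho).$$
Let $J$ be a component arc of the open set $G$. Let $\theta$ be an endpoint of $J$, so that $f(\theta)=\tau$, and put $\rho=1-|J|$. On $J$, the Poisson kernel of the point $\rho e^{i\theta}$ is at least $1/(41|J|)$. Therefore
$$\int_Jv\le41|J|\big(\log(\ell/\tau)+2\ell|J|\big).$$
Summing over $J$ gives
$$-\int_G\log f\le41|G|\log(\ell/\tau)+82\,\ell|G|^2.$$
Now (c) follows from (1), (4), (5) and $\gamma\log\ell\le\gamma^2\ell+2\gamma\log(1/\gamma)$. ∎

## 4 Memory Gap Theorem

**Theorem 3.** *Let $p\ge2$ and $X=\min\{N/p^2,\ \Lambda/p\}$. Then*
$$\exp\Big(-C\Big(X+\frac{\log p}p\Big)\Big)\le S(p,q,k,\varepsilon)\le C\exp(-cX),\tag{8}$$
$$c\min\Big\{1,\frac p{\sqrt N}+\frac p\Lambda\Big\}\le D(p,q,k,\varepsilon)\le C\min\Big\{1,\frac p{\sqrt N}+\frac p\Lambda\Big\}.\tag{9}$$

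In particular, let $\varepsilon=0$ and $p\to\infty$. If $q/p^2\to0$, there are lossless systems in which *every* component has error $1-o(1)$, the error of white noise. If $q/p^2\to\infty$, every lossless system splits into uncorrelated components of mean error $o(1)$.

Two more lemmas are required. The first provides a subspace that has only flat components and still reveals a hidden state within $p$ steps. Write $\mathbf v\in\mathbb R^{\ell d}$ in blocks $\mathbf v_0,\dots,\mathbf v_{\ell-1}\in\mathbb R^d$, and put $\hat{\mathbf v}(\theta)=\sum_s\mathbf v_se^{is\theta}$. Let $\mathbf U$ be the cyclic shift $(\mathbf U\mathbf v)_s=\mathbf v_{s-1}$.

**Lemma 3.** *Let $h$ and $\ell\ge p$ be integers with $1/p<h/\ell<\gamma<1$. Put $\alpha=\frac15\big(\sqrt{ph/\ell}-1\big)^2$. For large $d$, there is a matrix $\mathbf Q\in\mathbb R^{hd\times\ell d}$ with orthonormal rows and the following properties.*

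*(a) Every unit vector $\mathbf v$ in its row space satisfies $\int\|\hat{\mathbf v}\|\,d\omega\ge\sqrt{1-\gamma}$. This holds both when $\omega$ is normalized Lebesgue measure and when $\omega$ is uniform on the $\ell$-th roots of unity.*

*(b) $\sum_{j=1}^p\|\mathbf Q\mathbf U^{-j}\mathbf x\|^2\ge\alpha\|\mathbf x\|^2$ for all $\mathbf x$.*

*Proof of Lemma 3.* Let $\boldsymbol\Gamma=\ell^{-1/2}(\mathbf Y_{rs})$ consist of $h\times\ell$ blocks of size $d\times d$, with independent $\mathcal N(0,1/d)$ entries. Put $\mathbf Q=(\boldsymbol\Gamma\boldsymbol\Gamma^T)^{-1/2}\boldsymbol\Gamma$. We show that each property has probability tending to $1$ as $d\to\infty$.

For (a) we use Gordon's theorem [12]. Let $B$ be a closed subset of the unit sphere, with Gaussian width $w(B)=\mathbb E\sup_{\mathbf v\in B}\mathbf g^T\mathbf v$. The theorem states that if $\Delta=m/\sqrt{m+1}-w(B)>0$, then a uniformly random subspace of codimension $m$ misses $B$ with probability at least $1-3.5e^{-\Delta^2/18}$.

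For either measure $\omega$, let $B$ consist of the unit vectors with $\int\|\hat{\mathbf v}\|\,d\omega\le\sqrt{1-\gamma}$. Parseval's identity gives $\mathbf g^T\mathbf v\le\sqrt{1-\gamma}\,\max_\theta\|\hat{\mathbf g}(\theta)\|$ on $B$. A standard Gaussian $d\times\ell$ matrix has expected norm at most $\sqrt d+\sqrt\ell$, so
$$w(B)\le\sqrt{1-\gamma}\,\big(\sqrt{\ell d}+\ell\big).$$
The row space is uniformly distributed and has codimension $(1-h/\ell)\ell d$. Since $h/\ell<\gamma$, we have $\Delta\to\infty$.

For (b) we use the real version of an estimate of Haagerup and Thorbjørnsen [13]. Stacking $\boldsymbol\Gamma\mathbf U^{-1},\dots,\boldsymbol\Gamma\mathbf U^{-p}$ gives the matrix
$$\mathbf Z=\sum_{r,s}\mathbf E_{rs}\otimes\mathbf Y_{rs},\qquad\mathbf E_{rs}=\ell^{-1/2}\sum_{j=1}^p(\mathbf e_j\otimes\mathbf e_r)\,\mathbf e_{s+j}^T,$$
where $s+j$ is taken modulo $\ell$. As $p\le\ell$,
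$$\sum_{r,s}\mathbf E_{rs}^T\mathbf E_{rs}=(ph/\ell)\,\mathbf I,\qquad\sum_{r,s}\mathbf E_{rs}\mathbf E_{rs}^T=\mathbf I.$$

We apply Schultz's strong convergence theorem [14]. By it, the norm of any fixed polynomial in the $\mathbf Y_{rs}$ and their transposes, with matrix coefficients, converges almost surely to the norm of that polynomial in free circular elements. These elements can be realized as $L_{rs}+(L'_{rs})^*$, where all the $L_{rs}$ and $L'_{rs}$ are isometries with mutually orthogonal ranges.

Now $\sum\mathbf E_{rs}\otimes L_{rs}$ is $\sqrt{ph/\ell}$ times an isometry, while $\sum\mathbf E_{rs}\otimes(L'_{rs})^*$ has norm $1$. Their sum is thus bounded below by $\sqrt{ph/\ell}-1$. Applying the convergence to a large constant minus $\mathbf Z^T\mathbf Z$, we see that the least singular value of $\mathbf Z$ is at least $\sqrt{ph/\ell}-1-o(1)$. Finally, $\|\boldsymbol\Gamma\|\to1+\sqrt{h/\ell}<2$, so eventually $\|\mathbf Q\mathbf x\|\ge\frac12\|\boldsymbol\Gamma\mathbf x\|$ for all $\mathbf x$. ∎

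The second lemma lowers the order of a system by storing its history in additional features.

**Lemma 4.** *For integers $P\ge p\ge2$,*
$$D(p,q,k,\varepsilon)\ge\frac p{4P}\,S(P,q,k,\varepsilon).$$

*Proof of Lemma 4.* Let $\mathbf z$ be an $n$-dimensional $(P,k,\varepsilon)$-system and put $J=\lceil P/(p-1)\rceil$. With an independent standard Gaussian vector $\xi\in\mathbb R^{Jn}$ and $\delta>0$, define
$$\mathbf y(t)=\xi+\delta\,\big(\mathbf z(t-j(p-1))\big)_{j=0}^{J-1}.$$
The differences of $\mathbf y(t-1),\dots,\mathbf y(t-p)$ reveal $\mathbf z(t-s)-\mathbf z(t-s-1)$ for $1\le s\le J(p-1)$. So the last $p$ values of $(\mathbf z,\mathbf y)$ linearly determine the last $J(p-1)+1>P$ values of $\mathbf z$, and then also $\xi$.

It follows that they predict $(\mathbf z,\mathbf y)(t+i)$ with total error at most $(1+\delta^2J)\varepsilon n$ for $0\le i\le k$. As $\delta\to0$, the covariance of $(\mathbf z,\mathbf y)$ tends to $\mathbf I$. For small $\delta$, the sphered signal therefore has total error at most $2\varepsilon n$. It is thus a $(p,k,\varepsilon)$-system of dimension $(J+1)n$.

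By (2), the errors of its components converge uniformly to those of $(\mathbf z,\xi)$. A component $(\mathbf a',\mathbf a'')$ of the latter has spectral measure at least $\mu_{\mathbf a'}$. Its error is therefore at least $\|\mathbf a'\|^2\min_{\|\mathbf a\|=1}e_q(\mathbf a^T\mathbf z)$. Over any orthonormal basis, the numbers $\|\mathbf a'\|^2$ sum to $n$. The claim follows from $J+1\le4P/p$. ∎

We can now put the parts together.

*Proof of the memory gap theorem.*

**Upper bounds.** Theorem 1 with $R=\mathbb R^n$ gives the upper bound in (8). For (9), extract a component, pass to its orthogonal complement, and repeat. Theorem 1 applies with $s=n,n-1,\dots,1$, and its bound decreases in $x=s/n$. Hence the mean error is at most
$$C\int_0^1\big(e^{-cNx^2/p^2}+e^{-c\Lambda x/p}\big)\,dx\le C\Big(\frac p{\sqrt N}+\frac p\Lambda\Big).$$
It is also at most $1$.

**Lower bounds in $q$ and $\varepsilon$.** Take $\mathbf Q$ from Lemma 3, and put $n=hd$ and $\sigma=\varepsilon/(2+p/\alpha)$. Let $\xi\in\mathbb R^{\ell d}$ be standard Gaussian, and let $\nu(t)\in\mathbb R^n$ be independent standard white noise. Then
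$$\mathbf z(t)=\sqrt{1-\sigma}\;\mathbf Q\mathbf U^t\xi+\sqrt\sigma\,\nu(t)$$
is stationary and sphered. By Lemma 3(b), least squares recovers $\sqrt{1-\sigma}\,\mathbf U^t\xi$ from $\zeta(t)$ with mean square error at most $\sigma\ell d/\alpha\le\sigma pn/\alpha$. Every future value is then predicted with error at most $\sigma n(1+p/\alpha)\le\varepsilon n$. So $\mathbf z$ is a $(p,\infty,\varepsilon)$-system.

Let $\mathbf a$ be a unit vector and $\mathbf v=\mathbf Q^T\mathbf a$. The signal $\mathbf v^T\mathbf U^t\xi$ has spectral measure $\|\hat{\mathbf v}\|^2\omega$, with $\omega$ uniform on the $\ell$-th roots of unity. Spread each atom evenly over the arc of length $2\pi/\ell$ centered on it. By Lemma 3(a), the resulting density is $\gamma$-flat. The Fourier coefficients up to order $q$ change by at most $\pi q/\ell$.

Now let $\ell\to\infty$ with $h/\ell$ fixed. By (2),
$$S(p,q,k,\varepsilon)\ge(1-\sigma)\inf_{f\ \gamma\text{-flat}}e_q(f+\sigma).\tag{10}$$
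Choose $h/\ell=5/(4p)$ and $\gamma=3/(2p)$. Then $\alpha$ is an absolute constant and $\sigma\le1/p$. Parts (a) and (b) of Theorem 2 give
$$\log S\ge-C\Big(\min\Big\{\frac q{p^2},\frac\Lambda p\Big\}+\frac{\log p}p\Big).\tag{11}$$

**Lower bound in $k$.** Let $k$ be finite, so that $\varepsilon>0$. Apply Lemma 3 with
$$\gamma=\frac3{2p},\qquad h=5\lceil1+k/p\rceil,\qquad\ell=4p\lceil1+k/p\rceil.$$
These values satisfy $hp\ge\ell+k+p$ and $\ell\le4k+8p$. With standard white noise $\eta(t)\in\mathbb R^d$, put
$$\mathbf z_0(t)=\mathbf Q\,\big(\eta(t-s)\big)_{s=0}^{\ell-1},\qquad\mathbf u(t)=\big(\eta(t+k+1-rp)\big)_{r=0}^{h-1}.$$
The signal $\mathbf z_0$ is sphered. By Lemma 3(a), the spectral density of each of its components is a $\gamma$-flat trigonometric polynomial of degree less than $\ell$.

The last $p$ values of $\mathbf u$ list each of $\eta(t+k),\dots,\eta(t+k+1-hp)$ exactly once. Since $hp\ge\ell+k+p$, this list linearly determines $\mathbf z_0(t+i)$ for $-p\le i\le k$. So the history of $\mathbf z_0+\delta\mathbf u$ arises from the list through a square matrix $\mathbf M_0+\delta\mathbf M_1$, where $\mathbf M_1$ is a permutation matrix.

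This matrix is invertible for all small $\delta>0$. The history then determines $\mathbf z_0(t),\dots,\mathbf z_0(t+k)$, so each of the $k+1$ prediction errors is at most $\delta^2n$. For small $\delta$, sphering yields a $(p,k,\varepsilon)$-system. Let $\delta\to0$, and use (2) and Theorem 2(c):
$$\log S\ge-C\Big(\frac k{p^2}+\frac{\log p}p\Big).$$
Together with (11), this proves (8).

**Lower bound for the diagonal model.** Put $P=\max\{p,\lceil\min\{\sqrt N,\Lambda\}\rceil\}$. Then $\min\{N/P^2,\Lambda/P\}\le1$, so (8) gives $S(P,q,k,\varepsilon)\ge c$. Lemma 4 yields $D\ge cp/P$, which implies the lower bound in (9). ∎

In two limiting regimes the exponents can be made explicit. With unlimited memory and horizon, the worst-case error of the best component is $\varepsilon^{1/p+o(1)}$. For lossless systems of order $2$, it is $2^{-q+o(q)}$. Appendix A.2 proves both statements.

## 5 Future Work

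Theorem 3 does not determine its constants. For lossless systems with $p\ge3$, Appendix A.2 leaves a factor of two in the exponential rate.

The systems behind (11) have well-conditioned predictors. Those used for the lower bound in $k$ and in Lemma 4 need large coefficients, which the PFA objective permits. It remains open how these two bounds change if the coefficients are penalized. Our results also concern exact second moments, and estimating them from a short training phase is a separate problem.

## A Appendix

### A.1 Notation overview

| Symbol | Meaning |
|---|---|
| $\mathbf z$, $n$, $\zeta$ | sphered signal, its dimension, its last $p$ values |
| $p$, $k$, $\varepsilon$ | order, horizon and error per component of the full model |
| $q$, $e_q$ | memory and error of a component predicted from its own past |
| $N$, $\Lambda$ | $\min\{k,q\}$ and $\log(1/\varepsilon)$ |
| $S$, $D$ | worst-case errors of the best component and the best diagonal model |
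| $\mathbf F$, $\mu_{\mathbf a}$ | spectral measures of $\mathbf z$ and $\mathbf a^T\mathbf z$ |
| $d_\beta(I)$ | number of eigenvalues of $\mathbf F(I)$ above $\beta$ |

### A.2 Explicit exponents

**Theorem 4.** *Fix $p\ge2$.*

*(a) As $\varepsilon\to0$, we have $\lim_{q\to\infty}S(p,q,\infty,\varepsilon)=\varepsilon^{1/p+o(1)}$.*

*(b) As $q\to\infty$, all limit points of $S(p,q,\infty,0)^{1/q}$ lie between $\cos^2\frac\pi{2p}$ and $\cos\frac\pi{2p}$. For $p=2$, the limit exists and equals $\frac12$.*

*Proof.* Both lower bounds follow from (10) and Theorem 2(d), by choosing $1/p<h/\ell<\gamma<g$ with $g$ arbitrarily close to $1/p$.

For the upper bound in (a), fix an integer $L\ge6$. Divide $[0,\pi]$ into $pL$ equal cells and regard each cell, together with its mirror image, as a band. Some cell $I_0$ has $\operatorname{Tr}\mathbf F(I_0)\ge n/(pL)$. Hence $d_\beta(I_0)\ge n/(2pL)$ whenever $\beta\le1/(2pL)$.

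Group the cells into $p$ consecutive blocks of $L$ cells. Delete the last cell of each block, as well as $I_0$ and its neighbors. This leaves bands $I_1,\dots,I_p$, each of measure at least $(L-4)/(pL)$.

Apply Lemma 1 to $I_0,\dots,I_p$ with
$$\delta=\frac{\pi}{4pL},\qquad M=\lceil2\Lambda/\delta\rceil,\qquad\beta=C'\varepsilon\Lambda.$$
If $C'=C'(p,L)$ is large and $\varepsilon$ is small, it gives $\sum_{j=0}^pd_\beta(I_j)\le pn+n/(4pL)$. So $d_\beta(I_j)<n$ for some $j\ge1$, and some component has $\mu_{\mathbf a}(I_j)\le\beta$.

Choose a real trigonometric polynomial $\psi\le1$ that is nonpositive outside $I_j$ and has mean $g\ge(L-5)/(pL)$. Let $\Psi$ be the polynomial with $\Psi(0)=g$ and real part $\psi$ on the unit circle. The entire function $b=\beta^{(g-\Psi)/2}$ satisfies $b(0)=1$ and
$$\int|b|^2d\mu_{\mathbf a}\le\beta^g+\beta\cdot\beta^{g-1}=2\beta^g.$$
Its Taylor polynomials converge uniformly on the circle. Only finitely many bands $I_j$ can occur, so this convergence is uniform over all systems. Thus
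$$\lim_{q\to\infty}S\le2(C'\varepsilon\Lambda)^{(L-5)/(pL)}.$$
Since $L$ is arbitrary, (a) follows.

For the upper bound in (b), let $\varepsilon=0$. The entries of $\zeta(t)$ span a space of dimension at most $pn$ that is invariant under the unitary time shift. So $\mathbf F$ has an atom, say at $\pm\theta_0$. Disjoint bands have orthogonal spectral subspaces, so their ranks $\operatorname{rank}\mathbf F(I)$ sum to at most $pn$.

Let $I_j$ be the interior in $\mathbb T$ of $\pm[(j-1)\pi/p,\,j\pi/p]$, for $1\le j\le p$. The ranks of the matrices $\mathbf F(I_j\setminus\{\pm\theta_0\})$ sum to at most $pn-1$. Hence, for some $j$, some component has its spectrum in $K_j\cup\{\pm\theta_0\}$, where $K_j=\mathbb T\setminus I_j$.

For $j=1$ and $j=p$, the set $K_j$ is a single arc, of capacity $\cos\frac\pi{2p}$. Otherwise it consists of two arcs. Haliste's inequality states that two arcs of total length $l$ have capacity at most $\sin(l/4)^{1/2}$ [16, Lemma 4]. In this case, therefore, $\operatorname{cap}K_j\le(\cos\frac\pi{2p})^{1/2}$.

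Capacity equals the Chebyshev constant [15, Section 5.5]. So there are monic polynomials of degree $q-2$ bounded by $(\operatorname{cap}K_j+o(1))^q$ on $K_j$. Reverse and conjugate their coefficients, which preserves the modulus on the circle, and multiply by $1-2u\cos\theta_0+u^2$. The resulting filters vanish at $e^{\pm i\theta_0}$ and give
$$S\le\max_j\big(\operatorname{cap}K_j+o(1)\big)^{2q}.$$
For $p=2$ only single arcs occur, and $\cos^2(\pi/4)=\frac12$. ∎
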